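# The Best Policy Improvement Bound from Single-Step Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Maximization (EM), conservative policy iteration and trust region methods guarantee ascent by maximizing a lower bound on the objective of a Markov decision process (MDP). Like the Gauss-Newton methods of Furmston and Lever, these bounds use only single-step statistics of the current policy. We determine the best bound of this kind. Our setting is a discounted MDP with non-negative rewards and any finite number of states, a strictly positive current policy, and exactly known statistics.

Every concave-convex function of two real variables yields a lower bound that is concave in the new policy. For bounded statistics, these bounds together dominate every valid lower semicontinuous bound. With an exact critic their supremum equals the worst case over all MDPs with the given statistics, and a linear program of polynomial size approximates it. With only Monte Carlo statistics and no upper limit on rewards, the EM bound is optimal up to a factor $e^{2b^2}$, where $b$ bounds the change in the log-policy.

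We also determine the cost of guaranteed ascent. For bounded rewards, advantages and log-policy derivatives, reaching an $\epsilon$-stationary point by steps certified from the current statistics takes $\Theta(H/\epsilon^2)$ steps in the worst case with Monte Carlo statistics, and $\Theta(\sqrt H/\epsilon^2)$ with an exact critic. Here $H$ is the effective horizon.

## 1. Introduction

Policy search methods solve an MDP by repeatedly evaluating a policy and then changing it. The change alters which states are visited, so an update that looks good under the old state distribution can lower the objective. How far one can safely move is a basic question for all of these methods.

Two lines of work answer it with lower bounds on the new objective. The first applies Jensen's inequality to reward-weighted trajectories and leads to EM (Dayan and Hinton, 1997; Kober and Peters, 2011). The second penalizes the shift in the state distribution and leads to conservative policy iteration and trust region methods (Kakade and Langford, 2002; Pirotta et al., 2013; Schulman et al., 2015; Achiam et al., 2017). Ghosh et al. (2020) discuss connections between such bounds.

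Furmston and Lever (2015) located the difficulty in the Hessian. Two of its terms, $\mathcal H_1$ and $\mathcal H_2$, are single sums over state-action pairs. The remainder, $\mathcal H_{12}+\mathcal H_{12}^\top$, couples different time steps and is hard to estimate, so both of their Gauss-Newton methods discard it. The first method converges super-linearly for value consistent policies but need not ascend. The second, a close relative of EM, gives an ascent direction for log-concave policies but has only a linear guarantee.

The lower bounds above are built from single-step quantities too. This raises the question studied here: what is the strongest guarantee available to any method that ignores the coupling between time steps? Earlier bounds are called tight when they agree with the objective at the current policy, or on a particular example. We ask for the exact worst case for the statistics and candidate policy at hand. To our knowledge this has not been characterized before. The contributions are as follows.

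- In Section 3 we characterize the best bound by concave-convex functions of two variables, an occupancy ratio and a value (Theorems 1 and 2). Two variables suffice however many states, parameters or statistics there are. For an exact critic we show how to compute the bound, and we give a closed form in a homogeneous case.
- In Section 4 we study the method that maximizes this bound. It always ascends and has no step size. With an exact critic it is super-linear at non-degenerate value consistent optima. We prove matching upper and lower bounds, in both $H$ and $\epsilon$, on the number of certified steps needed to reach a stationary point (Theorem 6).
- In Section 5 we show that the EM bound and the matrix $\mathcal H_2$ are nearly optimal when there is no critic and rewards are only known to be non-negative (Theorem 7).

## 2. Preliminaries and Background

### 2.1 Markov Decision Processes

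Fix a discount factor $\gamma\in(0,1)$, a finite action set $\mathcal A$ and a finite observation set $\mathcal O$. Write $H=1/(1-\gamma)$. An MDP $M$ has a finite state set, an initial distribution $D$, transitions $P$, rewards $R\ge0$ and an observation $o(s)\in\mathcal O$ for each state. A policy $\pi(a|o)$ depends on the state through its observation, which may be a feature vector or the state itself.

The objective is $U_M(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R(s_t,a_t)$. Throughout, $\pi$ is the current policy and is strictly positive. Its objective, value function, state-action value function and advantage are $U$, $V$, $Q$ and $A=Q-V$. Its occupancy $p(s)=\sum_t\gamma^{t-1}\Pr(s_t=s)$ has total mass $H$, and $p(o)$ is the occupancy of an observation.

For a candidate policy $\pi'$, put
$$\rho(o,a)=\frac{\pi'(a|o)}{\pi(a|o)},\qquad \bar A(s)=\sum_a\pi'(a|o(s))A(s,a).$$
If $p'$ is the occupancy of $\pi'$, the performance difference identity (Kakade and Langford, 2002) states that
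$$U_M(\pi')-U=\sum_sp'(s)\bar A(s).\tag{1}$$

### 2.2 Policy Search Methods

For a parametrized policy $\pi_w$, the gradient is $\nabla U=\sum_{s,a}p\,\pi\,Q\,\nabla\log\pi$. The Hessian is $\mathcal H_1+\mathcal H_2+\mathcal H_{12}+\mathcal H_{12}^\top$ (Furmston and Lever, 2015, Theorem 3), where
$$\mathcal H_1=\sum_{s,a}p\,\pi\,Q\,\nabla\log\pi\,\nabla^\top\log\pi,\qquad \mathcal H_2=\sum_{s,a}p\,\pi\,Q\,\nabla^2\log\pi,$$
$$\mathcal H_{12}=\sum_{s,a}p\,\pi\,\nabla\log\pi\,\nabla^\top Q.$$
The first Gauss-Newton method replaces the Hessian by $\mathcal H_1+\mathcal H_2$, and the second by $\mathcal H_2$. For $U>0$, EM maximizes
$$\mathcal E(\pi')=U\exp\Big(\frac1U\sum_{s,a}p\,\pi\,Q\log\rho\Big).\tag{2}$$

### 2.3 Single-Step Statistics

We now make precise what these methods know. The *record* of a state is $\xi(s)=(o(s),R(s,\cdot),Q(s,\cdot))$. A record $\xi=(o,R_\xi,Q_\xi)$ determines the value of the state and the expected value of its successor:
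$$V_\xi=\sum_a\pi(a|o)Q_\xi(a),\qquad m_\xi(a)=\frac{Q_\xi(a)-R_\xi(a)}\gamma.$$

**Definition 1.** A *summary* consists of a set $\Xi$ of records, a map $\Phi:\Xi\to\mathbb R^k$ and a vector $y$. An MDP is *admissible* if all its records lie in $\Xi$. It is *compatible* if, in addition,
$$y(M):=\sum_sp(s)\Phi(\xi(s))=y.$$

We always include in $\Phi$ the indicator of each observation and the mean reward $\sum_a\pi(a|o)R_\xi(a)$. Thus $y$ determines $p(o)$ and $U$. We assume that a compatible MDP exists, and we remove from $\Xi$ any record that occurs in no admissible MDP.

**Example (Monte Carlo summary).** Here $\Xi$ contains all records of MDPs with rewards in $[0,R_{\max}]$. The vector $y$ gives the occupancy-weighted averages of $R$ and $Q$ for each observation and action. These are the quantities estimated by averaging sampled rewards and returns.

**Example (critic summary).** Here the observation is fine enough to determine $R(s,\cdot)$ and $Q(s,\cdot)$, and both are known exactly. So $\Xi$ has one record per observation.

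An approximate critic lies between these cases, with a box of records for each observation. In all cases a compatible MDP may have several states with the same record. The bounds cited in Section 1 do not distinguish such MDPs.

**Definition 2.** For fixed $\Xi,\Phi,\pi,\pi'$, a function $\beta$ is a *valid bound* if $U_M(\pi')\ge\beta(y(M))$ for every admissible $M$. The largest valid bound is
$$\mathcal B(\pi')=\inf\{U_M(\pi'):M\text{ compatible}\}.$$
The step from $\pi$ to $\pi'$ is *safe* if $\mathcal B(\pi')\ge U$.

Both example summaries determine $\nabla U$, $\mathcal H_1$ and $\mathcal H_2$. For bounded rewards and a smooth policy, the third derivatives of $U_M$ are locally bounded uniformly in $M$. The second-order term of $\mathcal B(\pi_{w+tv})$ is therefore
$$\frac{t^2}2\Big(v^\top(\mathcal H_1+\mathcal H_2)v+2\inf_{M\text{ compatible}}v^\top\mathcal H_{12}v\Big).$$
Locally, then, $\mathcal B$ replaces the discarded term by its worst possible value.

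## 3. The Best Bound

The definition of $\mathcal B$ ranges over MDPs of every size. In this section we reduce it to a problem about functions of two variables.

### 3.1 Certificates

Let $I$ be the set of values $U_M(\pi)$ of admissible MDPs. Two MDPs can be *mixed* by taking their disjoint union and a convex combination of their initial distributions. Hence $I$ is an interval. Changing the initial distribution preserves admissibility, so $I$ contains every $V_\xi$ and $m_\xi(a)$.

**Definition 3.** A *certificate* is a vector $\lambda\in\mathbb R^k$ together with a function $F:[0,\infty)\times I\to\mathbb R$ that is concave in its first argument and convex in its second. For a record $\xi$ with observation $o$, put
$$\Gamma(\xi,\omega)=\sum_a\pi(a|o)\Big[\omega\rho(o,a)R_\xi(a)+\gamma F\big(\omega\rho(o,a),m_\xi(a)\big)\Big]-F(\omega,V_\xi)-\lambda^\top\Phi(\xi).$$
Writing $\Xi_o$ for the records with observation $o$, define
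$$\mathcal L_{F,\lambda}(\pi')=F(1,U)+\lambda^\top y+\sum_{o:\,p(o)>0}p(o)\inf_{\xi\in\Xi_o,\ \omega\ge0}\Gamma(\xi,\omega).\tag{3}$$

**Theorem 1 (Validity).** *Every certificate satisfies $\mathcal L_{F,\lambda}(\pi')\le\mathcal B(\pi')$, and $\mathcal L_{F,\lambda}$ is concave in $\pi'$. If $\pi'$ is strictly positive, $\omega$ may be restricted to $(0,\infty)$ throughout.*

*Proof.* The proof is in Section A.1.

Our main result is the converse.

**Theorem 2 (Completeness).** *Suppose that $\Phi$ is bounded. Then $\sup_{F,\lambda}\mathcal L_{F,\lambda}(\pi')\ge\beta(y)$ for every valid lower semicontinuous bound $\beta$. Moreover,*
$$\mathcal B(\pi')=\sup_{F,\lambda}\mathcal L_{F,\lambda}(\pi')\tag{4}$$
*if $\Xi$ is finite, or if $y$ lies in the relative interior of $\{y(M):M\text{ admissible}\}$. In the second case the supremum is attained.*

*Proof.* The proof is in Section A.2.

In particular, (4) always holds for the critic summary. The last term of (3) is a sum of concave functions of the individual distributions $\pi'(\cdot|o)$. Nothing is lost by restricting attention to surrogates of this simple form.

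### 3.2 Computing the Bound

**Theorem 3.** *Suppose that $\Xi$ is finite, with rewards at most $R_{\max}$, and that $|\log\rho|\le b$ wherever $\rho>0$. For $\epsilon\in(0,1)$ there is an explicit linear program, of size polynomial in $|\Xi|,|\mathcal A|,k,H,b$ and $1/\epsilon$, whose value $\widehat{\mathcal B}$ satisfies*
$$\widehat{\mathcal B}\le\mathcal B(\pi')\le\widehat{\mathcal B}+\epsilon HR_{\max}.$$
*An optimal solution defines a compatible MDP with $U_M(\pi')\le\widehat{\mathcal B}+\epsilon HR_{\max}$.*

*Proof.* The proof is in Section A.3.

When the policy changes in the same way at every observation, there is also an explicit formula. Write $q_X$ for the quantile function of a random variable $X$.

**Theorem 4.** *Consider the critic summary. Suppose that the law of $\rho(o,a)$ under $a\sim\pi(\cdot|o)$ is the same for every $o$. Let $L$ be a product of $N$ independent variables with this law, where $N$ is independent of them and $\Pr(N=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Regard $\bar A$ as a random variable under $p(o)/H$. Then*
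$$\mathcal B(\pi')\ge U+H\int_0^1q_{\bar A}(u)\,q_L(1-u)\,du,$$
*with equality if $V$ is constant.*

*Proof.* The proof is in Section A.4.

### 3.3 Three Explicit Certificates

**The EM bound.** Take either example summary, with $\pi'>0$ and $U>0$. For $c>0$ let $F(\omega,v)=cv(1+\log(\omega/c))$, and choose $\lambda$ so that $\lambda^\top\Phi(\xi)=c\sum_a\pi Q_\xi\log\rho$. Since $\omega\rho\ge c(1+\log(\omega\rho/c))$ and $R\ge0$, we have $\Gamma\ge0$. Optimizing $c$ gives
$$\mathcal B(\pi')\ge\mathcal E(\pi')\ge U+\sum_{s,a}p\,\pi\,Q\log\rho.\tag{5}$$

**The total variation bound.** Take the critic summary, $\lambda=0$ and $F=\omega v-c|\omega-1|$ with $c=H\|\bar A\|_\infty$. The inequality $|\omega\rho-1|\le\rho|\omega-1|+|\rho-1|$ gives
$$\mathcal B(\pi')\ge U+\sum_op(o)\Big[\bar A(o)-\gamma H\|\bar A\|_\infty\|\pi'(\cdot|o)-\pi(\cdot|o)\|_1\Big].\tag{6}$$
This is the bound of Achiam et al. (2017).

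**An entropic bound.** Take the critic summary, $\lambda=0$ and $F=\omega v-c\,\omega\log\omega+\theta\omega$ with $c>0$. Put $\kappa(o)=\mathrm{KL}(\pi'(\cdot|o)\,\|\,\pi(\cdot|o))$. Then
$$\Gamma=\omega(\bar A-\gamma c\kappa-\theta/H)+(c/H)\,\omega\log\omega.$$
Minimizing over $\omega$ and maximizing (3) over $\theta$ gives
$$\mathcal B(\pi')\ge U-c\log\sum_o\frac{p(o)}H\exp\big(\gamma H\kappa(o)-H\bar A(o)/c\big).$$
Hoeffding's lemma, followed by optimization of $c$, yields
$$\mathcal B(\pi')\ge U+\sum_op(o)\bar A(o)-H^{3/2}(\max\bar A-\min\bar A)\sqrt{\tfrac12\max\kappa}.\tag{7}$$

## 4. Policy Search with the Best Bound

### 4.1 The Method

Let $\mathcal W\subset\mathbb R^n$ be compact and convex, and let $\pi_w$ be strictly positive and twice continuously differentiable. Write $U(w)$ for the objective in the true MDP. In this section admissible rewards are bounded by $R_{\max}<\infty$.

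> **Policy search update using the best bound**
> $$w^{\rm new}\in\operatorname*{argmax}_{w'\in\mathcal W}\ \mathcal B(\pi_{w'}),\tag{8}$$
> where $\mathcal B$ is formed from the summary at the current parameter $w$.

Every $U_M$, and hence $\mathcal B$, is $H^2R_{\max}$-Lipschitz in $\pi'$ for the norm $\max_o\|\cdot\|_1$. So the maximum exists. For finite $\Xi$, a grid search using Theorem 3 finds a nearly optimal step along any segment of policies with polynomially many linear programs. We do not claim that (8) can be solved efficiently for every policy class.

### 4.2 Performance Guarantees and Analysis

#### 4.2.1 Ascent and Local Convergence

The update depends on a parameter only through its policy, so it is invariant to reparametrization. It also combines guarantees that the two Gauss-Newton methods have separately.

**Theorem 5.** *The update (8) satisfies $U(w^{\rm new})\ge U(w)$. Suppose further that the critic summary is used, and that $w^*$ is an interior local maximum with negative-definite Hessian and $\nabla V(s;w^*)=0$ for every $s$. Then there is a constant $C$ such that, for all $w$ near $w^*$,*
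$$U(w^*)-U(w^{\rm new})\le C\,\big(U(w^*)-U(w)\big)^{3/2}.$$

*Proof.* The proof is in Section A.5.

The condition on $\nabla V$ holds when the parametrization is value consistent and the chain at $w^*$ is ergodic (Furmston and Lever, 2015, Theorem 7).

#### 4.2.2 The Cost of Guaranteed Ascent

We measure stationarity on the scale of the reward per time step:
$$G(w)=\frac1H\max\big\{\nabla U(w)^\top(w'-w):w'\in\mathcal W,\ \|w'-w\|\le1\big\}.$$
Call a problem *$C_0$-regular* if $R$, $|A|$, $\|\nabla\log\pi_w\|$ and $\|\nabla^2\log\pi_w\|$ are at most $C_0$ throughout $\mathcal W$. Regularity is a property of the true problem. Safety is still judged from the summary alone, and the Monte Carlo summary uses $R_{\max}=C_0$.

**Theorem 6.**

1. *On a $C_0$-regular problem, (8) reaches a point with $G\le\epsilon$ within $O(H/\epsilon^2)$ steps using the Monte Carlo summary, and within $O(\sqrt H/\epsilon^2)$ steps using the critic summary. EM also attains the first bound. The constants depend only on $C_0$.*
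2. *There are absolute constants $H_0,\epsilon_0>0$ with the following property. For all $H\ge H_0$ and $0<\epsilon\le\epsilon_0$, there are a $5$-regular problem with one parameter and a starting point from which any sequence of safe steps to $\{G\le\epsilon\}$ has length $\Omega(H/\epsilon^2)$ for the Monte Carlo summary, and $\Omega(\sqrt H/\epsilon^2)$ for the critic summary.*

*Proof.* The proof is in Section A.6.

For guaranteed ascent on regular problems, an exact critic is thus worth a factor of order $\sqrt H$. In the problem used for part 2, the objective is affine in $w$ and $\mathcal H_{12}=0$. Progress is slow only because single-step statistics cannot establish this.

## 5. Relation to Existing Policy Search Methods

### 5.1 Expectation Maximization and the Second Gauss-Newton Method

The EM bound comes from one application of Jensen's inequality, so one might expect it to be loose. Under its own assumptions it is nearly exact.

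**Theorem 7.** *Consider the Monte Carlo summary with no upper limit on rewards, and suppose that $U>0$.*

1. *If $|\log\rho|\le b$ everywhere, then $\mathcal E(\pi')\le\mathcal B(\pi')\le e^{2b^2}\mathcal E(\pi')$.*
2. *If $\pi_w$ is twice continuously differentiable and $|v^\top\nabla\log\pi_w|\le b$ for all observations and actions, then*
$$\frac{v^\top\mathcal H_2v}U\le\inf_{M\text{ compatible}}v^\top\nabla^2\log U_M(\pi_w)\,v\le\frac{v^\top\mathcal H_2v}U+4b^2.$$

*Proof.* The proof is in Section A.7.

The errors here do not depend on the horizon. By contrast, the weights $p\pi Q/U$ in $\mathcal H_2/U$ sum to the mean time at which reward is collected, which is of order $H$ when rewards arrive steadily. In that regime, along directions in which the log-policy is strongly concave, $\mathcal H_2/U$ is to leading order the worst-case curvature of $\log U$.

### 5.2 Conservative and Trust Region Methods

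The bounds of Kakade and Langford (2002), Pirotta et al. (2013), Schulman et al. (2015) and Achiam et al. (2017) are valid bounds for the critic summary, so $\mathcal B$ dominates them. For a step of length $t$ on a regular problem, the penalty in (6) is $O(H^2t^2)$. This gives $O(H/\epsilon^2)$ iterations, as does the smoothness analysis of gradient ascent (Yuan et al., 2022).

A penalty of order $H^{3/2}$, as in (7), also follows from Pinsker's inequality, and Li et al. (2025) give such a bound for finite horizons. Theorem 6 shows that no valid bound for the critic summary can improve the resulting worst-case iteration count. Surrogates that multiply probability ratios along trajectories (Tomczak et al., 2019) use information outside Definition 1.

### 5.3 Origins of the Arguments

Theorem 2 follows the method of Burkholder (1984), in which an extremal problem defines the special function that proves a sharp inequality. Using a promised value as a state variable is standard in dynamic contract theory (Spear and Srivastava, 1987). Occupancy ratios are used for off-policy evaluation by Liu et al. (2018). Theorem 3 uses the occupancy program of a constrained MDP (Altman, 1999), and Theorem 7 uses systematic sampling (Madow, 1949).

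## 6. Conclusions

We have characterized what single-step statistics can guarantee about a new policy. The EM and trust region bounds are two members of one family, and that family is complete in the sense of Theorem 2. Without a critic, EM already has the best worst-case iteration count on regular problems. An exact critic improves it by a factor of order $\sqrt H$ and no more.

These results concern exact statistics, and we have not analysed sampling error. The lower bounds apply to steps certified by the current summary. They do not restrict methods that try a step and undo it, or that certify steps using whole trajectories, earlier iterates, a mixing time or a known number of states.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix a compatible MDP. Since $\pi>0$, a state with $p(s)=0$ also has $p'(s)=0$, and we discard such states. Put $\omega(s)=p'(s)/p(s)$.

Introduce a *source* $z$ for each state-action pair, and one more for the start of the process. Give each source a weight $\mu(z,s')$ on each state and two numbers $Y_z$ and $m_z$:

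- For the start, $\mu(z,s')=D(s')$, $Y_z=1$ and $m_z=U$.
- For $z=(s,a)$, $\mu(z,s')=\gamma p(s)\pi(a|o(s))P(s'|s,a)$, $Y_z=\omega(s)\rho(o(s),a)$ and $m_z=m_{\xi(s)}(a)$.

The flow equations for $p$ and $p'$ say that
$$\sum_z\mu(z,s')=p(s'),\qquad\sum_z\mu(z,s')Y_z=p(s')\omega(s').$$
For fixed $z$, the $\mu$-weighted mean of $V(s')$ is $m_z$. Apply Jensen's inequality first in the concave argument and then in the convex one:
$$\sum_{s'}p(s')F(\omega(s'),V(s'))\ge\sum_{z,s'}\mu(z,s')F(Y_z,V(s'))\ge F(1,U)+\gamma\sum_{s,a}p\,\pi\,F(\omega\rho,m).$$
Since $U_M(\pi')=\sum_{s,a}p\,\pi\,\omega\rho R$, this rearranges to
$$U_M(\pi')\ge F(1,U)+\lambda^\top y+\sum_sp(s)\Gamma(\xi(s),\omega(s))\ge\mathcal L_{F,\lambda}(\pi').$$
If $\pi'>0$, every $\omega(s)$ and $Y_z$ is positive. Finally, each $\Gamma(\xi,\omega)$ is concave in $\pi'$, and infima and non-negative sums preserve concavity. ∎

### A.2 Proof of Theorem 2

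Fix $\pi'$ and define
$$h(x)=\inf\{U_M(\pi'):M\text{ admissible},\ y(M)=x\}.$$
Thus $h(y)=\mathcal B(\pi')$. Mixing acts linearly on $y(M)$, $U_M(\pi)$ and $U_M(\pi')$, so $h$ is a proper non-negative convex function.

For $\lambda\in\mathbb R^k$, set
$$F(\omega,v)=\inf\{\omega U_M(\pi')-\lambda^\top y(M):M\text{ admissible},\ U_M(\pi)=v\}.$$
This is finite on $[0,\infty)\times I$, because $U_M(\pi')\ge0$ and $\|y(M)\|\le H\sup\|\Phi\|$. It is concave in $\omega$ as an infimum of affine functions. It is convex in $v$ by mixing.

We claim that $\Gamma\ge0$. Take a record $\xi$ with observation $o$. For each action $a$, take any admissible $M_a$ with $U_{M_a}(\pi)=m_\xi(a)$. Form $M$ from disjoint copies of the $M_a$ and one new initial state. This state has observation $o$ and rewards $R_\xi$, and action $a$ leads to the initial distribution of $M_a$.

The new state has record $\xi$. So $M$ is admissible, $U_M(\pi)=V_\xi$, and
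$$y(M)=\Phi(\xi)+\gamma\sum_a\pi\,y(M_a),\qquad U_M(\pi')=\sum_a\pi\rho\big[R_\xi(a)+\gamma U_{M_a}(\pi')\big].$$
Consequently,
$$F(\omega,V_\xi)+\lambda^\top\Phi(\xi)\le\sum_a\pi\Big[\omega\rho R_\xi(a)+\gamma\big(\omega\rho\,U_{M_a}(\pi')-\lambda^\top y(M_a)\big)\Big].$$
Taking the infimum over each $M_a$ proves the claim.

Let $h^*$ denote the convex conjugate of $h$. The claim gives
$$\mathcal L_{F,\lambda}(\pi')\ge F(1,U)+\lambda^\top y\ge\lambda^\top y-h^*(\lambda).$$
Together with Theorem 1, this shows that
$$h^{**}(y)\le\sup_{F,\lambda}\mathcal L_{F,\lambda}(\pi')\le h(y).$$

By the Fenchel-Moreau theorem, $h^{**}$ is the lower semicontinuous hull of $h$. It therefore dominates every valid lower semicontinuous bound. At a relative interior point of its domain, $h$ has a subgradient $\lambda$, and then $\lambda^\top y-h^*(\lambda)=h(y)$. For finite $\Xi$, Section A.3 shows independently that $h$ is lower semicontinuous, so $h^{**}=h$. ∎

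### A.3 Proof of Theorem 3

Put $T=\lceil H\log(2/\epsilon)\rceil$, $\eta=\epsilon/(2T)$ and $J=\lceil T(1+b/\log(1+\eta))\rceil$. Let
$$\Omega=\{0\}\cup\{(1+\eta)^j:j\in\mathbb Z,\ |j|\le J\},$$
and let $[u]$ be the largest element of $\Omega$ not exceeding $u$.

The non-negative variables are $d(\xi)$, $x(\omega,\xi)$ and $f(\omega,\xi,a,\xi')$, for $\omega\in\Omega$. Writing $o$ for the observation of $\xi$, minimize
$$\sum_{\omega,\xi,a}x(\omega,\xi)\,\omega\,\pi'(a|o)R_\xi(a)$$
subject to $\sum_\xi d(\xi)=1$, $\sum_{\omega,\xi}x(\omega,\xi)\Phi(\xi)=y$, and
$$\sum_{\xi'}f(\omega,\xi,a,\xi')=x(\omega,\xi)\pi(a|o),\qquad\sum_{\xi'}f(\omega,\xi,a,\xi')\big(V_{\xi'}-m_\xi(a)\big)=0,\tag{9}$$
$$x(\omega',\xi')=\mathbf 1\{\omega'=1\}\,d(\xi')+\gamma\sum_{\omega,\xi,a:\ [\omega\rho(o,a)]=\omega'}f(\omega,\xi,a,\xi').\tag{10}$$

Along a trajectory let $\rho_t=\rho(o_t,a_t)$ and $L_t=\prod_{\tau<t}\rho_\tau$. Define $\hat L_1=1$ and $\hat L_{t+1}=[\hat L_t\rho_t]$, so that $\hat L_t\le L_t$.

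*From an MDP to a feasible point.* In a compatible MDP, take $d$ to be the law of the first record. Take $x$ and $f$ to be the discounted occupancies under $\pi$ of $(\hat L_t,\xi_t)$ and $(\hat L_t,\xi_t,a_t,\xi_{t+1})$. These are feasible, and the objective equals
$$\mathbb E_\pi\sum_t\gamma^{t-1}\hat L_t\rho_tR_t=\mathbb E_{\pi'}\sum_t\gamma^{t-1}\frac{\hat L_t}{L_t}R_t\le U_M(\pi').\tag{11}$$
Hence $\widehat{\mathcal B}\le\mathcal B(\pi')$.

*From a feasible point to an MDP.* Use the states $(\omega,\xi)$ with $x(\omega,\xi)>0$, each with the observation and rewards of $\xi$. Start at $(1,\xi)$ with probability $d(\xi)$. Under action $a$, move to $([\omega\rho],\xi')$ with probability $f/(x\pi)$.

By (9), the function $V_\xi$ solves the Bellman equation of $\pi$, so state $(\omega,\xi)$ has record $\xi$. By (10), $x$ is the occupancy. This MDP is therefore compatible, and the objective of the program is again the expectation in (11).

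Under $\pi'$ we have $|\log\rho_t|\le b$. By the choice of $J$, the first $T$ steps stay within the range of the positive grid. Thus $\hat L_t/L_t\ge(1+\eta)^{-T}\ge1-\eta T$ for $t\le T$. The objective falls short of $U_M(\pi')$ by at most
$$(\eta T+\gamma^T)HR_{\max}\le\epsilon HR_{\max}.$$
This proves the theorem.

As a function of $y$, the value of the program is polyhedral and hence lower semicontinuous. It has the same domain as $h$, and converges to $h$ uniformly there as $\epsilon\to0$. So $h$ is lower semicontinuous. ∎

### A.4 Proof of Theorem 4

In every compatible MDP the $\rho_t$ are independent and identically distributed under $\pi$, because their conditional law given the past is fixed. Choose a time $t$ independently with probability $(1-\gamma)\gamma^{t-1}$. Then $L_t$ has the law of $L$, and $o_t$ has law $p/H$. By (1),
$$U_M(\pi')-U=H\,\mathbb E_\pi[L_t\bar A(o_t)].$$
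The lower bound is now the Hardy-Littlewood rearrangement inequality.

Suppose that $V$ is constant. Then every $m_\xi(a)$ equals this constant, so any transition law between observations reproduces the given records. Let $K(o|L)$ be the conditional law of $o$ in a coupling that orders $L$ and $\bar A(o)$ oppositely.

For $t\le T$, use the states $(t,L_t,o_t)$ and draw $o_t$ from $K(\cdot|L_t)$. Afterwards, draw observations independently from the law proportional to $\sum_{t>T}\gamma^{t-1}\mathbb E_\pi K(\cdot|L_t)$. This MDP is finite and compatible. Since $\mathbb E_\pi L_t=1$, its objective under $\pi'$ is within $2\gamma^TH\|\bar A\|_\infty$ of the stated formula. Let $T\to\infty$. ∎

### A.5 Proof of Theorem 5

The true MDP is compatible, and all compatible MDPs agree on $U$. Therefore
$$U(w^{\rm new})\ge\mathcal B(\pi_{w^{\rm new}})\ge\mathcal B(\pi_w)=U(w).$$

For the second statement, take $\pi'=\pi_{w^*}$ and put $r=\|w-w^*\|$. Let $P'$ be the state transition matrix of $\pi'$. The Bellman equations and the condition on $\nabla V$ give
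$$\bar A=(\mathrm{Id}-\gamma P')\big(V(\cdot;w^*)-V(\cdot;w)\big)=O(r^2).$$
Also $\pi'-\pi=O(r)$ and, in the true MDP, $p'-p=O(r)$. Equations (1) and (6) then give
$$U(w^*)=U+\sum_sp\bar A+O(r^3),\qquad\mathcal B(\pi')\ge U+\sum_sp\bar A-O(r^3).$$
Thus $U(w^{\rm new})\ge\mathcal B(\pi')\ge U(w^*)-O(r^3)$. Negative-definiteness gives $r^2=O(U(w^*)-U(w))$. ∎

### A.6 Proof of Theorem 6

**Upper bounds.** Let $w+v$ attain the maximum defining $G=G(w)$, and take $\pi'=\pi_{w+tv}$ with $t\in[0,1]$. Constants here depend only on $C_0$. Since $\nabla U=\sum p\pi A\nabla\log\pi$, we have $G\le C_0^2$.

Taylor's theorem gives $\log\rho\ge t\,v^\top\nabla\log\pi-C_0t^2/2$, and $\sum p\pi Q\le C_0H^2$. If $U=0$ then $G=0$. Otherwise (5) yields
$$\mathcal B(\pi')-U\ge\mathcal E(\pi')-U\ge H(tG-CHt^2).$$

For the critic summary, use $\rho=1+t\,v^\top\nabla\log\pi+O(t^2)$. This gives
$$\bar A=O(t),\qquad\sum p\bar A=tHG+O(Ht^2),\qquad\kappa\le\sum_a\pi(\rho-1)^2=O(t^2).$$
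So (7) yields
$$\mathcal B(\pi')-U\ge H(tG-C\sqrt H\,t^2).$$

Let $K=H$ or $K=\sqrt H$ respectively. Take $C\ge C_0^2$ and $t=G/(2CK)\le1$. While $G>\epsilon$, each step gains at least $H\epsilon^2/(4CK)$. Since $0\le U\le C_0H$, there are $O(K/\epsilon^2)$ such steps.

**The hard problem.** Let $\epsilon_0\le1/16$ be an absolute constant, fixed below. Put $N=\lfloor\epsilon_0/\epsilon\rfloor$ and $\mathcal W=[0,N]$. The actions are $0$ and $1$.

The states, which are also the observations, are triples $(j,\sigma,\tau)$. They are drawn independently at each time, whatever the action, from the following law $\nu$:

- The index $j$ is $0$ with probability $1/2$, and otherwise uniform on $\{\pm1,\dots,\pm N\}$.
- The bit $\sigma$ is $1$ if $j=0$, and otherwise fair.
- The bit $\tau$ is fair and independent of the rest.

The reward is $1+\mathbf 1\{a=\sigma\}+2\tau$. Action $1$ has probability $u_j(w)$, where, for $j\ge1$,
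$$u_0=\tfrac12+4\epsilon w,\qquad u_j=\tfrac12+\tfrac14\cos(jw/N),\qquad u_{-j}=\tfrac12+\tfrac14\sin(jw/N).$$
These probabilities lie in $[1/4,3/4]$, and the problem is $5$-regular. Its objective is $U(w)=H(5/2+2\epsilon w)$. We start at $w=0$, and $G\le\epsilon$ requires $w\ge N-1/2$.

A step to the left is unsafe. Consider a step from $w$ to $w+\delta$ with $0<\delta\le N$. Write $u_j'=u_j(w+\delta)$, and let $\theta_j\in\{\pm1\}$ be the sign of $u_j'-u_j$, with ties broken arbitrarily. We claim that
$$\Delta:=\mathbb E_\nu\big[|u_j'-u_j|\mathbf 1\{j\ne0\}\big]\ge\frac1{8N}\sum_{j=1}^N\Big|\sin\frac{j\delta}{2N}\Big|\ge\frac{\min(1,\delta)}{56}.\tag{12}$$
The first inequality pairs $j$ with $-j$ and uses the length of a chord of the unit circle. For the second, note that $\sin x\ge0.6x$ on $[0,1.6]$. So for $\delta\le3.2$ the average of the sines is at least $0.15\delta$. For $3.2<\delta\le N$,
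$$\Big|\sum_{j=1}^N\cos\frac{j\delta}N\Big|\le\frac1{\sin(\delta/(2N))}\le0.68N,$$
so the average of the squared sines is at least $0.16$. Both cases give (12).

**A test for the step.** Call a time step a *hit* if $2a-1=\theta_j$. Hits are independent, with probability $q$ under $\pi$ and $q'\ge q+\Delta$ under $\pi'$. Both probabilities lie in $[1/4,3/4]$.

Let $T=\lceil H\rceil$ and $i=\lceil Tq\rceil$. For a block of $T$ steps, define
$$Z=\mathbf 1\{\text{at least }i\text{ hits}\}-\Pr\nolimits_\pi(\text{at least }i\text{ hits}).$$
Then $|Z|\le1$ and $\mathbb E_\pi Z=0$.

The derivative in $x$ of $\Pr(\mathrm{Bin}(T,x)\ge i)$ is $T\Pr(\mathrm{Bin}(T-1,x)=i-1)$. For $H\ge H_0$, the local de Moivre-Laplace theorem bounds this below by an absolute multiple of $\sqrt T$ on $[q,\,q+\min(\Delta,T^{-1/2})]$. It is non-negative everywhere. Integrating and using (12),
$$\zeta:=\mathbb E_{\pi'}Z\ge c\min(1,\sqrt H\,\delta)\tag{13}$$
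for an absolute $c>0$. Also $\gamma^{2T}\ge1/64$ for $H\ge2$.

**The Monte Carlo summary.** Enlarge the state so that it computes and stores the tests $Z_1,Z_2$ of the first two blocks. Leave the observations unchanged. From time $2T+1$ on, subtract $Z_1Z_2$ from every reward. The new MDP is finite, with rewards in $[0,5]$.

Under $\pi$, the product $Z_1Z_2$ has mean zero conditional on the observation and action at any one time, because at least one block is unaffected by the conditioning. The averages of $R$ and $Q$ are therefore unchanged, and the MDP is compatible. In it,
$$\frac{U_M(\pi')-U}H=2\epsilon\delta-\gamma^{2T}\zeta^2\le2\epsilon\delta-c_1\min(1,H\delta^2)\tag{14}$$
for an absolute $c_1>0$.

**The critic summary.** In the original problem,
$$V=1+\pi(\sigma|j)+2\tau+\gamma U,\qquad\bar A=(2\sigma-1)(u_j'-u_j).$$
Define
$$\chi_0=-(2\sigma-1)\theta_j\mathbf 1\{j\ne0\},\qquad\chi=\tfrac12\big(\chi_0-(2\tau-1)\,\mathbb E_\nu[\chi_0V]\big).$$
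We have $\mathbb E_\nu\chi_0=0$, $|\mathbb E_\nu[\chi_0V]|\le1$ and $\mathbb E_\nu[(2\tau-1)V]=1$. Hence
$$|\chi|\le1,\qquad\mathbb E_\nu\chi=\mathbb E_\nu[\chi V]=0,\qquad\mathbb E_\nu[\chi\bar A]=-\Delta/2.$$

Enlarge the state so that it computes and stores the test $Z$ of the first block. From time $T+1$ on, draw observations from the probability distribution $\nu\cdot(1+Z\chi)$. Leave the rewards unchanged.

At every transition the mean of $V$ at the next observation is still $U$, so all records are unchanged. Since $\mathbb E_\pi Z=0$, so is the occupancy of each observation. The MDP is compatible. By (1), (12) and (13), after decreasing $c_1$ if necessary,
$$\frac{U_M(\pi')-U}H=2\epsilon\delta-\tfrac12\gamma^T\zeta\Delta\le2\epsilon\delta-c_1\min(1,\sqrt H\,\delta)\min(1,\delta).\tag{15}$$

**Counting steps.** Fix $\epsilon_0<c_1/2$. Then $2\epsilon<c_1$ and $2\epsilon\delta<c_1$.

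For the Monte Carlo summary, a safe step makes the right side of (14) non-negative. This forces $H\delta^2<1$ and then $\delta\le2\epsilon/(c_1H)$. For the critic summary, (15) forces $\delta<1$ and then $\delta\le2\epsilon/(c_1\sqrt H)$. The distance to be covered is $N-1/2=\Omega(1/\epsilon)$, which gives both lower bounds. ∎

### A.7 Proof of Theorem 7

The lower bound in part 1 is (5). For a compatible $M$, the function $\log U_M-\log\mathcal E$ is non-negative and vanishes at the current parameter. Its Hessian there is positive-semidefinite, which gives the lower bound in part 2.

**A random word.** For $z=(o,a)$, define
$$N(z)=\frac1U\sum_{s:\,o(s)=o}p(s)\pi(a|o)Q(s,a),$$
and define $N^{\rm end}(z)$ in the same way with $R$ in place of $Q$. Then $N^{\rm end}$ is a probability vector and $n=N-N^{\rm end}\ge0$.

Let $\ell$ be any function of $z$ with $|\ell|\le b$. List the pairs as $z_1,\dots,z_K$ so that $\ell_j=\ell(z_j)$ is non-decreasing. Put $c_j=\sum_{i\le j}n(z_i)$, with $c_0=0$. Draw $u$ uniformly from $[0,1)$. Form a word containing $\lfloor c_j+u\rfloor-\lfloor c_{j-1}+u\rfloor$ copies of $z_j$, in order, followed by one independent letter drawn from $N^{\rm end}$.

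Only finitely many words can occur, and the expected number of occurrences of $z$ is $N(z)$. Let $X$ be the sum of $\ell$ over the word. With $e_j=\lfloor c_j+u\rfloor-c_j$, the centred contribution of all letters but the last is
$$\sum_{j<K}e_j(\ell_j-\ell_{j+1})+e_K\ell_K.$$
Each $e_j$ lies in a fixed interval of length one, so this expression has range at most $3b$. The last letter contributes an independent term of range at most $2b$. Hoeffding's lemma and the variance bound for bounded variables give
$$\mathbb EX=\sum_zN(z)\ell(z),\qquad\mathbb Ee^X\le e^{\mathbb EX+13b^2/8},\qquad\operatorname{Var}X\le13b^2/4.\tag{16}$$

**A compatible MDP.** Fix a small $\eta>0$. For each word $(o_1,a_1),\dots,(o_T,a_T)$ of probability $q$, create a chain of $T$ states with these observations. Start at its first state with probability $\eta q$. For $t<T$, action $a_t$ moves from state $t$ to state $t+1$. The only reward on the chain is
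$$\frac{U}{\eta\,\gamma^{T-1}\prod_{t=1}^T\pi(a_t|o_t)},$$
paid for action $a_T$ in its last state.

All other transitions, and the remaining initial probability, lead to a closed set of reward-free states, one for each observation. On entry to this set and at every later time, the state is drawn from a fixed law $\nu$.

The chains give observation $o$ occupancy $\eta\tilde p(o)$, where $\tilde p$ does not depend on $\eta$ and vanishes wherever $p$ does. Choose $\eta$ so that $p-\eta\tilde p\ge0$, and take $\nu$ proportional to this vector. The total occupancy of each observation is then $p(o)$.

Each letter of a word contributes $qU$ to $\sum p\pi Q$ at the corresponding pair. The last letter also contributes $qU$ to $\sum p\pi R$. Summing over words gives $UN$ and $UN^{\rm end}$, so the MDP is compatible. For every policy $\pi'$,
$$U_M(\pi')=U\;\mathbb E\prod_{z\text{ in the word}}\rho(z).\tag{17}$$

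For part 1, take $\ell=\log\rho$. Then (16) and (17) give $U_M(\pi')\le e^{2b^2}\mathcal E(\pi')$. For part 2, take $\ell=v^\top\nabla\log\pi$. Differentiating (17) twice gives
$$v^\top\nabla^2\log U_M\,v=\frac{v^\top\mathcal H_2v}U+\operatorname{Var}X,$$
and (16) completes the proof. ∎
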